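\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Optimal Convex Hull Descriptions\\ for Coupled Choice Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many binary quadratic models select one element from each of several sets, subject to pairwise compatibility.
Qubit routing is a recent example.
For two sets and an arbitrary bipartite compatibility graph, Wagner, Egger and Liers described the convex hull of the feasible selections.
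For more sets, a junction tree gives a description, but it can be far larger than necessary.
Here, we determine the minimum size of a linear description for any number of sets and every individual compatibility graph, up to a factor that depends only on which sets interact.
This size is the smallest number of partial solutions from which each solution can be assembled along a tree decomposition of its own.
A greedy algorithm attains it, and the matching lower bound also holds for approximate descriptions.
Furthermore, we include the capacity constraints of qubit routing.
For a fixed circuit and any hardware graph, we determine the extension complexity of the complete token allocation model up to a logarithmic factor.
For one layer of $g$ gates on hardware with arc set $A$, we describe the convex hull by $13g^2|A|+2^{O(g)}$ inequalities.
\end{abstract}

\section{Introduction}

Integer programming solvers handle products of binary variables by linearization.
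The strongest linearization of a substructure is its convex hull, but it is only useful if it has a small description.
An \emph{extended formulation} of a polyhedron $P$ is a linear system whose solution set is mapped onto $P$ by an affine map.
Its \emph{size} is the number of inequalities, and the minimum size is the \emph{extension complexity} $\xc(P)$.
We study this quantity for products of variables which obey single-choice constraints.

\paragraph{Existing convex hull results.}
Without further constraints, products of binary variables lead to Padberg's Boolean quadric polytope~\cite{Padberg}.
Gupte~\cite{Gupte} treats choice constraints on complete bipartite graphs.
Wagner, Egger and Liers~\cite[Lemma~2]{WEL} allow an arbitrary bipartite graph $G=(X\dot\cup Y,E)$.
They consider the binary points with $z_{ij}=x_iy_j$ for $ij\in E$ and $\sum x_i=\sum y_j=\sum z_{ij}=1$, and prove that their convex hull is given by variable bounds and
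\begin{equation}\label{eq:wel}
\sum_{i\in X}x_i=1,\qquad \sum_{j\in N(i)}z_{ij}=x_i\quad\forall i\in X,\qquad \sum_{i\in N(j)}z_{ij}=y_j\quad\forall j\in Y.
\end{equation}
In their routing model, this convexifies the placement of one gate in isolation.
B\"armann et al.~\cite{BMS} and Shao and Wu~\cite{SW} describe related polytopes with several choice sets under acyclicity assumptions.
Cyclic interactions can be handled by the junction tree formulation~\cite{WJ,KK}, which lists the partial solutions on all bags of one tree decomposition.
In constraint satisfaction and database theory, it is known that several decompositions together can do better than one~\cite{Marx,ANS}.
In particular, Koutris~\cite{Koutris} studies covers of a solution set by several decompositions and computes them greedily.

\paragraph{Existing lower bound methods.}
Yannakakis~\cite{Yannakakis} relates extension complexity to nonnegative matrix factorization.
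Aboulker et al.~\cite{Aboulker} determine the extension complexity of the Boolean quadric polytope on proper minor-closed classes, up to a constant factor in the exponent.
Faenza et al.~\cite{FMP} show that some binary sets nearly meet the treewidth upper bound.
Chan et al.~\cite{CLRS} transfer Sherali--Adams lower bounds to general linear programs, and Refs.~\cite{LRS,KMR} develop this approach further.
These transfer theorems concern highly symmetric families and lose in the exponent.
For circuits which represent a solution set, worst-case lower bounds in terms of width parameters are given in Refs.~\cite{FKZ,BV}.
However, circuit lower bounds do not in general apply to linear programs.
To our knowledge, no earlier result determines the extension complexity for an arbitrary given compatibility graph when the interactions contain cycles.

\paragraph{Our contribution.}
We extend the convex hull result of Ref.~\cite{WEL} from bipartite to multipartite graphs with any interaction pattern.
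Our description reduces to~\eqref{eq:wel} for two sets.
On \emph{every} instance, its size is optimal among all extended formulations, up to a factor depending only on the pattern (Theorem~\ref{thm:main}).
The description combines known ingredients, namely junction trees, greedy covers and disjunctive programming~\cite{Balas}.
The main new step is the converse, which turns any small linear program into a small cover.
Moreover, we convexify the constraints that couple different gates and layers in the routing model.
Theorem~\ref{thm:tap} treats the complete model, and Theorem~\ref{thm:layer} treats one layer with explicit dependence on the number of gates.

\paragraph{Structure.}
Section~\ref{sec:hull} derives the description and states the main theorem.
We prove the lower bound in Section~\ref{sec:lower} and turn to qubit routing in Section~\ref{sec:routing}.
Section~\ref{sec:concl} discusses open questions.
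The appendices contain the standard tools we use.

\section{Optimal Convex Hull Descriptions}\label{sec:hull}

In Section~\ref{sec:def}, we define the polytope and a combinatorial measure of its complexity.
In Section~\ref{sec:descr}, we derive a description whose size is proportional to this measure.

\subsection{Choice Constraints on Multipartite Graphs}\label{sec:def}

Let $F$ be a simple graph on a set $U$ of $k\geq1$ vertices, called the \emph{pattern}.
A graph $G$ is \emph{$F$-partite} if its vertex set $W$ is a disjoint union of sets $X_u$, $u\in U$, and every edge joins $X_u$ and $X_v$ for some $uv\in E(F)$.
We define $P_F(G)$ as the convex hull of the binary points satisfying
\begin{align*}
z_{ij}&=x_ix_j &&\forall ij\in E(G),\\
\sum_{i\in X_u}x_i&=1 &&\forall u\in U,\\
\sum_{ij\in E(G):\,i\in X_u,\,j\in X_v}z_{ij}&=1 &&\forall uv\in E(F).
\end{align*}
If $F$ is a single edge, this is the polytope of Ref.~\cite{WEL}.

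A \emph{partial choice} is a set $\sigma\subseteq W$ with at most one element from each $X_u$.
Its \emph{type} is the set of $u$ with $\sigma\cap X_u\neq\emptyset$.
For $S\subseteq U$, we write $\sigma_S=\sigma\cap\bigcup_{u\in S}X_u$.
A \emph{solution} is a partial choice $\omega$ of type $U$ with $\omega_e\in E(G)$ for all $e\in E(F)$, and $\Omega(G)$ is the set of solutions.

We regard vertices and edges of $G$ as partial choices $\tau$ and collect their variables in one vector $\xi=(x,z)$.
Their types lie in the family $\cE$ of all singletons and edges of $F$.
We set $m=|\cE|$.
A solution $\omega$ has the incidence vector $\chi(\omega)$, with $\chi(\omega)_\tau=1$ if and only if $\tau\subseteq\omega$.
Thus, $P_F(G)=\conv\chi(\Omega(G))$.

A \emph{tree decomposition} of $F$ is a tree whose nodes carry subsets of $U$, called bags, such that every $e\in\cE$ lies in a bag and the bags containing any given vertex form a subtree.
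Let $\cT$ be the finite set of tree decompositions in which no bag contains another.
A set $\cS$ of partial choices \emph{covers} a solution $\omega$ if there is a $T\in\cT$ with $\omega_B\in\cS$ for all bags $B$ of $T$.
The decomposition may depend on $\omega$.
For $\Omega\subseteq\Omega(G)$, we define
\[
\kappa_F(\Omega)=\min\{|\cS| : \cS\text{ covers every }\omega\in\Omega\}.
\]
This is a variant of the covers in Refs.~\cite{ANS,Koutris}.

\subsection{Linear Description via Covers}\label{sec:descr}

Let $\cS$ cover $\Omega(G)$, and assume that each member of $\cS$ is contained in some solution.
Let $\cS(B)$ denote the members of type $B$.
For every $T\in\cT$, every bag $B$ of $T$ and every $\sigma\in\cS(B)$, we introduce a variable $y^T_\sigma\geq0$.
Moreover, we fix a vertex $u_0\in U$ and, for each $T\in\cT$ and $e\in\cE$, a bag $B(T,e)\supseteq e$ of $T$.
We consider the system
\begin{subequations}\label{eq:system}
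\begin{align}
\sum_{\sigma\in\cS(B):\,\sigma\supseteq\tau}y^T_\sigma&=\sum_{\sigma\in\cS(B'):\,\sigma\supseteq\tau}y^T_\sigma,\label{eq:cons}\\
\xi_\tau&=\sum_{T\in\cT}\ \sum_{\sigma\in\cS(B(T,e)):\,\sigma\supseteq\tau}y^T_\sigma,\label{eq:proj}\\
\sum_{i\in X_{u_0}}x_i&=1.\label{eq:norm}
\end{align}
\end{subequations}
Constraints~\eqref{eq:cons} range over all $T\in\cT$, all adjacent bags $B,B'$ of $T$ and all partial choices $\tau$ of type $B\cap B'$.
Constraints~\eqref{eq:proj} range over all vertices and edges $\tau$ of $G$, where $e$ is the type of $\tau$.
If $F$ is a single edge, then $\cT$ has one member, $\cS(U)=E(G)$ and $y=z$, so we recover~\eqref{eq:wel}.

\begin{lemma}\label{lem:upper}
System~\eqref{eq:system} with $y\geq0$ is an extended formulation of $P_F(G)$ of size at most $|\cT||\cS|$.
\end{lemma}
\begin{proof}
The only inequalities are $y\geq0$, which gives the size bound.
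Let $\omega$ be a solution, covered by means of $T$.
We set $y^T_{\omega_B}=1$ for the bags $B$ of $T$ and all other $y$-variables to zero.
This satisfies~\eqref{eq:system} with $\xi=\chi(\omega)$.

Conversely, let $(\xi,y)$ be feasible.
Summing~\eqref{eq:cons} over $\tau$ shows that $t_T=\sum_{\sigma\in\cS(B)}y^T_\sigma$ is the same for all bags $B$ of $T$.
By~\eqref{eq:proj} and~\eqref{eq:norm}, we have $\sum_Tt_T=1$.
We draw $T$ with probability $t_T$, root it, and draw a partial choice on the root bag according to $y^T/t_T$.
Then, we proceed away from the root.
For a bag $B'$ with parent $B$, the part of $B'$ chosen so far is exactly $B\cap B'$.
We draw a member of $\cS(B')$ according to $y^T/t_T$, conditioned on agreeing with this part.
By~\eqref{eq:cons} and induction, this is well defined, and given $T$ the result $\omega$ satisfies $\Pr[\omega_B=\sigma]=y^T_\sigma/t_T$ for every bag $B$ and $\sigma\in\cS(B)$.
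Each edge of $F$ lies in a bag and each member of $\cS$ lies in a solution.
Hence, $\omega$ is a solution.
Finally, \eqref{eq:proj} states that $\xi=\E\,\chi(\omega)$.
\end{proof}

We obtain a small cover by a greedy rule, compare Refs.~\cite{ANS,Koutris}.
Starting from $\cS=\emptyset$, we scan the solutions.
Whenever the current solution $\omega$ is not covered, we add all subsets of $\omega$ to $\cS$.
A fixed minimum cover contains a subset of $\omega$ that was not yet in $\cS$, since otherwise $\omega$ would have been covered.
Thus, there are at most $\kappa_F(\Omega(G))$ additions, and $|\cS|\leq2^k\kappa_F(\Omega(G))$.
Together with Lemma~\ref{lem:upper} and $|\Omega(G)|\leq|W|^k$, this proves part~(a) of our main result.

\begin{theorem}\label{thm:main}
For every pattern $F$ there is a constant $c_F>0$ such that the following holds for every $F$-partite graph $G$ with $\Omega(G)\neq\emptyset$.
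\begin{enumerate}
\item[(a)] With the greedy cover, System~\eqref{eq:system} is an extended formulation of $P_F(G)$ of size at most $2^k|\cT|\,\kappa_F(\Omega(G))$.
For fixed $F$, it is computable in polynomial time.
\item[(b)] Let $\emptyset\neq\Omega\subseteq\Omega(G)$ and let $R\supseteq\chi(\Omega)$ be a polyhedron with
\begin{equation}\label{eq:approx}
\sup_{\xi\in R}c^\top\xi\leq\max_{\omega\in\Omega}c^\top\chi(\omega)+\tfrac12\qquad\text{for all $0/1$ vectors }c.
\end{equation}
Then $\xc(R)+1\geq c_F\,\kappa_F(\Omega)$.
\end{enumerate}
In particular, $\xc(P_F(G))+1=\Theta(\kappa_F(\Omega(G)))$, with constants depending only on $F$.
\end{theorem}

Two examples show the range of the theorem.
First, let $F$ be complete.
Then every tree decomposition has the bag $U$, so $\kappa_F(\Omega)=|\Omega|$.
Hence, for every $G$, listing all vertices of $P_F(G)$ is optimal up to a constant factor.

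Second, let $F=K_{s,s}$ with sides $U_1,U_2$ and $s\geq2$.
For $a\in\{1,2\}$, let $G_a$ have one vertex for each $u\in U_a$, $n$ vertices for each $u\notin U_a$, and all edges that $F$ permits.
Let $G$ be the disjoint union of $G_1$ and $G_2$.
Every solution lies in one $G_a$, and the bags $U_a\cup\{u\}$, $u\notin U_a$, cover these solutions with $sn$ partial choices.
Thus, our description has size $O(n)$ for fixed $s$.
By contrast, every tree decomposition of $F$ has a bag containing $U_1$ or $U_2$.
Otherwise, each side would have two vertices sharing no bag, and these four vertices would form an induced cycle, contradicting fact~(F4) in Appendix~\ref{app:facts}.
Therefore, every junction tree formulation has at least $n^s$ variables, even after deleting the partial choices that lie in no solution.

\section{Lower Bounds via Local Distributions}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b).
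A \emph{complex} is a nonempty family $\cB$ of subsets of $U$ which is closed under taking subsets.
We call $\cB$ \emph{deficient} if $\cE\subseteq\cB$ but no $T\in\cT$ has all its bags in $\cB$.
In Section~\ref{sec:local}, we show that consistency on a deficient complex cannot guarantee a global solution.
In Section~\ref{sec:fourier}, we deduce that a small formulation singles out few partial choices, and that each solution contains one of them whose type lies outside $\cB$.
Combining all deficient complexes then gives a cover.

\subsection{Local Distributions without Global Solutions}\label{sec:local}

A \emph{local distribution} on a complex $\cB$ with a finite label set $D$ is a family $\mu=(\mu_S)_{S\in\cB}$ of probability distributions on $D^S$ such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$.
We say that $\mu$ \emph{accepts} a labeling $\eta\in D^U$ if $\mu_e(\eta_e)>0$ for all $e\in\cE$.

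The next lemma is a version of Vorob'ev's theorem~\cite{Vorobev,AK} in which only the sets in $\cE$ are tested.
For relations instead of distributions, a result of this kind is due to Greco and Scarcello~\cite{GS}.
The repeated removal of obstructions in the proof is modeled on the unwinding of cycles by Hubi\v{c}ka, Kone\v{c}n\'y and Ne\v{s}et\v{r}il~\cite{HKN}.

\begin{lemma}\label{lem:local}
Every deficient complex $\cB$ carries a local distribution which accepts no labeling.
\end{lemma}
\begin{proof}
For a local distribution $\mu$ on $\cB$ and a labeling $\eta$, the family
\[
\cB_\mu(\eta)=\{S\in\cB:\mu_S(\eta_S)>0\}
\]
is a complex.
Suppose that the set $\cA$ of accepted labelings is nonempty.
We construct a local distribution $\mu'$ such that each labeling $\eta'$ accepted by $\mu'$ satisfies $\cB_{\mu'}(\eta')\subsetneq\cB_\mu(\eta)$ for some $\eta\in\cA$.
Starting with a single label and repeating this step at most $2^k$ times proves the lemma.

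First, we find an obstruction for each $\eta\in\cA$.
Let $\Gamma$ be the graph on $U$ whose edges are the two-element members of $\cB_\mu(\eta)$.
It contains $F$.
If $\Gamma$ were chordal and all its cliques were in $\cB_\mu(\eta)$, then by~(F4) its maximal cliques would be the bags of some $T\in\cT$.
This is impossible since $\cB$ is deficient, so one of the following cases applies.
In each, we define a set $Z_\eta\subseteq U$ and a local distribution $\nu^\eta$ on the members of $\cB_\mu(\eta)$ contained in $Z_\eta$.

Case 1: $\Gamma$ has an induced cycle of length at least four.
Let $Z_\eta$ be its vertex set.
The nonempty members inside $Z_\eta$ are the vertices and edges of the cycle.
Each vertex receives a uniform label from $\{1,2\}$.
On one fixed edge the two labels are different, and on every other edge they are equal.

Case 2: $\Gamma$ has a clique outside $\cB_\mu(\eta)$.
Let $Z_\eta$ be a minimal one.
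Then $|Z_\eta|\geq3$, and the members inside $Z_\eta$ are its proper subsets.
Each of them receives a uniformly random injection into $\{1,\dots,|Z_\eta|-1\}$.

In both cases, no labeling of $Z_\eta$ has positive $\nu^\eta$-probability on all these members.
This follows from parity in Case~1 and from the pigeonhole principle in Case~2.

Next, we define $\mu'$ with label set $D\times\{0,\dots,k\}^{\cA}$.
To sample from $\mu'_S$, we draw $\theta$ from $\mu_S$ and set
\[
S_\eta=\{u\in S\cap Z_\eta:\theta_u=\eta_u\}\qquad\forall\eta\in\cA.
\]
We have $S_\eta\in\cB_\mu(\eta)$ because $\mu_{S_\eta}(\eta_{S_\eta})\geq\mu_S(\theta)>0$.
Independently for each $\eta$, we draw labels $(\ell^\eta_u)_{u\in S_\eta}$ from $\nu^\eta_{S_\eta}$ and put $\ell^\eta_u=0$ for $u\in S\setminus S_\eta$.
The new label of $u\in S$ is $(\theta_u,(\ell^\eta_u)_{\eta\in\cA})$.
For $S'\subseteq S$, the set $S_\eta\cap S'$ depends only on $\theta_{S'}$ and equals $S'_\eta$.
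Since $\mu$ and all $\nu^\eta$ are local distributions, so is $\mu'$.

Finally, let $\mu'$ accept $\eta'$, and let $\eta\in D^U$ consist of the first components of $\eta'$.
Then $\cB_{\mu'}(\eta')\subseteq\cB_\mu(\eta)$, and in particular $\eta\in\cA$.
Let $\ell^\eta$ consist of the components of $\eta'$ indexed by $\eta$.
Assume that the two complexes are equal, and let $S\in\cB_\mu(\eta)$ with $S\subseteq Z_\eta$.
The outcome $\eta'_S$ can only be sampled with $\theta=\eta_S$, in which case $S_\eta=S$.
Thus, $\nu^\eta_S(\ell^\eta_S)>0$ for all such $S$, a contradiction.
\end{proof}

\subsection{Cover Extraction via Fourier Analysis}\label{sec:fourier}

Following Chan et al.~\cite{CLRS}, we approximate each factor of a nonnegative factorization by a function of few coordinates.
We differ from their argument in two ways.
We treat every solution rather than a random one, and we weight each factor by its mean, which avoids any logarithmic loss.

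\begin{lemma}\label{lem:extract}
For every deficient complex $\cB$ there is a constant $K_\cB$, depending only on $F$ and $\cB$, with the following property.
Let $G$, $\Omega$ and $R$ be as in Theorem~\ref{thm:main}(b) and let $r=\xc(R)$.
Then there is a set $\cS_\cB$ of at most $K_\cB(r+1)$ partial choices such that every $\omega\in\Omega$ satisfies $\omega_S\in\cS_\cB$ for some $S\subseteq U$ with $S\notin\cB$.
\end{lemma}
\begin{proof}
Let $\mu$ be given by Lemma~\ref{lem:local}.
After adding labels of probability zero and renaming, we may assume $D=\{-1,1\}^d$.
We set $M=2^{kd}$, $\varepsilon=1/(4Mm)$ and
\[
f(\eta)=m-\tfrac12-|\{e\in\cE:\mu_e(\eta_e)>0\}|\qquad\forall\eta\in D^U.
\]
Since no labeling is accepted, $\frac12\leq f\leq m$.

First, we encode $\mu$ as a linear functional $\Lambda$ on the functions $D^U\to\mathbb{R}$.
We use the Fourier notation of Appendix~\ref{app:chang}.
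There are $M$ characters $\psi_I$, indexed by $I\subseteq U\times\{1,\dots,d\}$.
Let $\supp I$ be the set of first components occurring in $I$.
We define $\Lambda(\psi_I)$ as the mean of $\psi_I$ under $\mu_{\supp I}$ if $\supp I\in\cB$, and as zero otherwise.
If $g$ depends only on the labels in some $S\in\cB$, then its expansion involves only sets with $\supp I\subseteq S$, so $\Lambda(g)$ is the mean of $g$ under $\mu_S$.
In particular, $\Lambda(g)\geq0$ if such a $g$ is nonnegative.
Moreover,
\begin{equation}\label{eq:functional}
\Lambda(f)=-\tfrac12\qquad\text{and}\qquad|\Lambda(g)|\leq M\max_I|\hat g(I)|\quad\text{for all }g.
\end{equation}

Second, we derive a factorization.
A labeling $\pi\in D^W$ of the vertices of $G$ induces a labeling $\pi_\sigma\in D^S$ for each partial choice $\sigma$ of type $S$.
For a vertex or edge $\tau$ of type $e$, let $c^\pi_\tau=1$ if $\mu_e(\pi_\tau)>0$, and $c^\pi_\tau=0$ otherwise.
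The affine function $m-\frac12-(c^\pi)^\top\xi$ takes the value $f(\pi_\omega)\geq\frac12$ at $\chi(\omega)$.
By~\eqref{eq:approx}, it is nonnegative on $R$.
Thus, (F3) yields
\begin{equation}\label{eq:fact}
f(\pi_\omega)=\sum_ja_j(\pi)\,b_j(\omega)\qquad\forall\pi\in D^W,\ \forall\omega\in\Omega,
\end{equation}
with at most $r+1$ terms and $a_j,b_j\geq0$.
We discard the terms with $a_j\equiv0$ and rescale the others such that $\max_\pi a_j(\pi)=1$.
Let $\alpha_j\in(0,1]$ be the mean of $a_j$ for uniform $\pi$.
Evaluating~\eqref{eq:fact} at a maximizer of $a_j$ and averaging it over $\pi$ give, respectively,
\begin{equation}\label{eq:bbound}
b_j(\omega)\leq m\qquad\text{and}\qquad\sum_j\alpha_jb_j(\omega)\leq m.
\end{equation}

Third, we define $\cS_\cB$.
We call $I\subseteq W\times\{1,\dots,d\}$ \emph{heavy} for $j$ if $|\supp I|\leq k$ and $|\hat a_j(I)|\geq\varepsilon\alpha_j$.
Let $J_j\subseteq W$ be the union of the supports of these sets.
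Consider a maximal family of heavy sets that is linearly independent over $\mathbb{F}_2$.
Every heavy set is a symmetric difference of its members, so their supports cover $J_j$.
Lemma~\ref{lem:chang} and $\ln t\leq kt^{1/k}$ give
\[
|J_j|\leq2k\varepsilon^{-2}\ln(1/\alpha_j)\leq2k^2\varepsilon^{-2}\alpha_j^{-1/k}.
\]
We give each partial choice the weight $\lambda(\sigma)=\sum_{j:\,\sigma\subseteq J_j}\alpha_j$.
Then
\[
\sum_\sigma\lambda(\sigma)\leq\sum_j\alpha_j(1+|J_j|)^k\leq(r+1)(1+2k^2\varepsilon^{-2})^k.
\]
Hence, $\cS_\cB=\{\sigma:\lambda(\sigma)\geq2^{-k}\varepsilon\}$ has the claimed size with $K_\cB=2^k\varepsilon^{-1}(1+2k^2\varepsilon^{-2})^k$.

Finally, we fix $\omega\in\Omega$.
Let $S_j$ be the type of $\omega\cap J_j$.
For uniform $\pi$ and $\eta\in D^U$, we define
\[
g_j(\eta)=\E[a_j(\pi)\mid\pi_\omega=\eta],\qquad h_j(\eta)=\E[a_j(\pi)\mid\pi_{\omega\cap J_j}=\eta_{S_j}].
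\]
By~\eqref{eq:fact}, we have $f=\sum_jb_j(\omega)g_j$.
Identifying $U$ with $\omega$, the Fourier coefficients of $g_j$ are the numbers $\hat a_j(I)$ with $\supp I\subseteq\omega$.
They are at most $\alpha_j$ in absolute value, so $\Lambda(g_j)\geq-M\alpha_j$ by~\eqref{eq:functional}.
The function $h_j$ retains exactly the coefficients with $\supp I\subseteq\omega\cap J_j$, and these include all heavy ones supported in $\omega$.
Therefore, $|\Lambda(g_j-h_j)|\leq M\varepsilon\alpha_j$.
If $S_j\in\cB$, then $\Lambda(h_j)\geq0$ and thus $\Lambda(g_j)\geq-M\varepsilon\alpha_j$.
Using~\eqref{eq:bbound}, we obtain
\[
-\tfrac12=\sum_jb_j(\omega)\Lambda(g_j)\geq-M\varepsilon m-Mm\sum_{j:\,S_j\notin\cB}\alpha_j.
\]
Since $M\varepsilon m=\frac14$, it follows that $\sum_{j:\,S_j\notin\cB}\alpha_j\geq\varepsilon$.
There are at most $2^k$ possible sets $S_j$.
Hence, some $S\notin\cB$ satisfies $\lambda(\omega_S)\geq\sum_{j:\,S_j=S}\alpha_j\geq2^{-k}\varepsilon$, that is, $\omega_S\in\cS_\cB$.
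\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $r=\xc(R)$.
We fix $e\in\cE$ and let $\tau_1,\dots,\tau_n$ be the distinct sets $\omega_e$ with $\omega\in\Omega$.
For each of them we pick one solution in $\Omega$ containing it.
By~\eqref{eq:approx}, the functions $\frac32-\xi_{\tau_i}$ are nonnegative on $R$.
Their values at the picked solutions form the nonsingular $n\times n$ matrix with $\frac12$ on the diagonal and $\frac32$ elsewhere.
Thus, (F3) gives $n\leq r+1$.
Consequently, $\cS_0=\{\omega_e:\omega\in\Omega,\ e\in\cE\}$ has at most $m(r+1)$ members.

Let $\cS$ consist of all subsets of members of $\cS_0\cup\bigcup_\cB\cS_\cB$, where $\cB$ ranges over the deficient complexes.
Then
\[
|\cS|\leq2^k\Big(m+\sum_\cB K_\cB\Big)(r+1).
\]
For $\omega\in\Omega$, the family $\cB=\{S\subseteq U:\omega_S\in\cS\}$ is a complex containing $\cE$.
If it were deficient, Lemma~\ref{lem:extract} would give a set $S\notin\cB$ with $\omega_S\in\cS_\cB\subseteq\cS$, contradicting the definition of $\cB$.
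Hence, $\cS$ covers $\omega$, and $\kappa_F(\Omega)\leq|\cS|$.
\end{proof}

\section{Application to Qubit Routing}\label{sec:routing}

The polytope convexified in Ref.~\cite{WEL} omits the capacity constraints, which forbid two circuit qubits on one hardware qubit.
It also omits the coupling between layers.
We include both in Section~\ref{sec:tap}.
In Section~\ref{sec:layer}, we give an explicit bound for a single layer.

\subsection{The Complete Model via Color Coding}\label{sec:tap}

The token allocation problem (TAP) of Ref.~\cite{WEL} has a set $Q$ of circuit qubits and layers $L^1,\dots,L^N$ of disjoint qubit pairs.
The hardware is a symmetric digraph $H=(V,A)$ without loops.
A feasible solution is a sequence of injections $\varphi^1,\dots,\varphi^N\colon Q\to V$ with a common image such that $(\varphi^t(p),\varphi^t(q))\in A$ for all $(p,q)\in L^t$.
The variable $w^t_{q,i}$ indicates $\varphi^t(q)=i$.
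The remaining variables take the values
\[
x^t_{q,i,j}=w^t_{q,i}w^{t+1}_{q,j}\quad(i,j\in V),\qquad z^t_{(p,q),(i,j)}=w^t_{p,i}w^t_{q,j}\quad((p,q)\in L^t,\ (i,j)\in A).
\]
Let $P_{\mathrm{TAP}}$ be the convex hull of all feasible points $(w,x,z)$.

Because of the common image, a feasible solution can be written uniquely as $\varphi^t=\varphi^1\circ\rho_t$, where $\rho=(\rho_1,\dots,\rho_N)$ is a sequence of permutations of $Q$ with $\rho_1=\mathrm{id}$.
For each such $\rho$, we define a pattern $F_\rho$ on $Q$.
It has the \emph{gate edges} $\{\rho_t(p),\rho_t(q)\}$ for $(p,q)\in L^t$, and the edges $\{\rho_t(q),\rho_{t+1}(q)\}$ whenever these two qubits differ.
The $F_\rho$-partite graph $G_\rho$ has the sets $X_u=\{u\}\times V$.
For a gate edge $uv$, it joins $(u,i)$ and $(v,j)$ if $(i,j)\in A$.
For any other edge $uv$ of $F_\rho$, it joins them if $i\neq j$.
Let $\Omega_\rho\subseteq\Omega(G_\rho)$ consist of the solutions which are injective as maps $Q\to V$.

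The members of $\Omega_\rho$ are exactly the maps $\varphi^1$ of the feasible solutions with sequence $\rho$.
On these solutions, each model variable equals zero or a fixed coordinate of $\chi(\varphi^1)$, and every coordinate occurs in this way.
Thus, the two encodings are affinely isomorphic.

\begin{theorem}\label{thm:tap}
There are constants $c,C>0$, depending only on $|Q|$ and $N$, such that every feasible TAP instance with $|V|\geq2$ satisfies
\[
c\sum_\rho\kappa_{F_\rho}(\Omega_\rho)\ \leq\ \xc(P_{\mathrm{TAP}})+1\ \leq\ C\log|V|\sum_\rho\kappa_{F_\rho}(\Omega_\rho).
\]
\end{theorem}
\begin{proof}
We use color coding~\cite{AYZ}, which Kaibel et al.~\cite{KPT} applied to extended formulations.
Let $k=|Q|$.
For a coloring $h\colon V\to Q$, let $G^h_\rho$ be the subgraph of $G_\rho$ induced by the vertices $(u,i)$ with $h(i)=u$.
All its solutions are injective, so $\Omega(G^h_\rho)\subseteq\Omega_\rho$.
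A given $\varphi\in\Omega_\rho$ lies in $\Omega(G^h_\rho)$ if and only if $h\circ\varphi=\mathrm{id}$.
For uniformly random $h$, this has probability $k^{-k}$.

First, we prove the upper bound.
There are at most $|V|^k$ injections.
By the union bound, there is a family of $\lceil k^{k+1}\ln|V|\rceil+1$ colorings such that every injection satisfies $h\circ\varphi=\mathrm{id}$ for one of them.
Thus, $P_{\mathrm{TAP}}$ is the convex hull of affine images of the polytopes $P_{F_\rho}(G^h_\rho)$, with $h$ in this family.
Since $\kappa_{F_\rho}(\Omega(G^h_\rho))\leq\kappa_{F_\rho}(\Omega_\rho)$, the bound follows by applying Theorem~\ref{thm:main}(a) and~(F2) to the nonempty ones.

For the lower bound, we fix $\rho$.
Given $h$, consider the face of $P_{\mathrm{TAP}}$ on which $w^t_{q,i}=0$ whenever $h(i)\neq\rho_t(q)$.
A feasible solution with sequence $\rho'$ lies on it if and only if $h\circ\varphi^1\circ\rho'_t=\rho_t$ for all $t$.
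The case $t=1$ gives $h\circ\varphi^1=\mathrm{id}$, and then $\rho'=\rho$.
Hence, the face is affinely isomorphic to $P_{F_\rho}(G^h_\rho)$.
By~(F1) and Theorem~\ref{thm:main}(b), its solutions have a cover $\cS^h$ with $|\cS^h|\leq(\xc(P_{\mathrm{TAP}})+1)/c_{F_\rho}$.

Now let $h$ be uniformly random and let $\delta=k^{-k}/|\cT|$, where $\cT$ belongs to $F_\rho$.
For every $\varphi\in\Omega_\rho$, there is one $T\in\cT$ by means of which $\cS^h$ covers $\varphi$ with probability at least $\delta$.
Therefore, $\{\sigma:\Pr[\sigma\in\cS^h]\geq\delta\}$ covers $\Omega_\rho$.
This set has at most $\E|\cS^h|/\delta$ members.
Summing over the $(k!)^{N-1}$ sequences $\rho$ completes the proof.
\end{proof}

\subsection{A Single Layer via Two-Stage Hashing}\label{sec:layer}

A \emph{placement} of $g$ gates assigns pairwise vertex-disjoint arcs of $H$ to the gates $1,\dots,g$.
Let $P_g(H)$ be the convex hull of the incidence vectors $z=(z_{l,(i,j)})$ of all placements.
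By~\eqref{eq:wel}, the $w$-variables of the qubits in these gates are linear functions of $z$.
Thus, $P_g(H)$ is the single-layer polytope of Ref.~\cite{WEL} with the capacity constraints imposed before convexification.

\begin{theorem}\label{thm:layer}
For all $H$ and $g\geq1$, we have $\xc(P_g(H))\leq13g^2|A|+2^{O(g)}$.
\end{theorem}
\begin{proof}
We may assume that a placement exists and that $H$ has no isolated vertices.
Then $n=|V|\leq|A|$.

First, we treat the complete digraph $K_s$ with $s\geq2g$ by color coding, as in Ref.~\cite{KPT}.
A random map $\gamma$ from its vertices to $\{1,\dots,2g\}$ is injective on a given set of $2g$ vertices with probability at least $e^{-2g}$.
Thus, some family of $\lceil2ge^{2g}\ln s\rceil+1$ maps contains an injective one for every such set.
For each $\gamma$ in the family, we build an acyclic network whose nodes are the even subsets $Y\subseteq\{1,\dots,2g\}$.
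Whenever $\gamma(i)$ and $\gamma(j)$ are distinct and outside $Y$, it has an arc from $Y$ to $Y\cup\{\gamma(i),\gamma(j)\}$, which places gate $|Y|/2+1$ on $(i,j)$.
The paths from $\emptyset$ to the full set are the placements on whose vertices $\gamma$ is injective.
Unit flows describe their convex hull with at most $4^gs^2$ inequalities.
By~(F2), we obtain $\xc(P_g(K_s))\leq2^{O(g)}s^3$.

Second, we reduce $H$ to $K_s$ with $s=\lceil2g^2n^{1/6}\rceil$.
A random map $h\colon V\to\{1,\dots,s\}$ fails to be injective on a given set of $2g$ vertices with probability at most $\binom{2g}{2}/s<n^{-1/6}$.
There are at most $n^{2g}$ such sets.
Hence, some family of $12g$ maps contains an injective one for each of them.
For $h$ in this family, let $P^h$ consist of all $z\geq0$ which vanish on the arcs with $h(i)=h(j)$ and whose aggregate
\[
\bar z_{l,(a,b)}=\sum_{(i,j)\in A:\,h(i)=a,\,h(j)=b}z_{l,(i,j)}
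\]
lies in $P_g(K_s)$.
Then $\xc(P^h)\leq g|A|+\xc(P_g(K_s))$, and every placement in $H$ lies in some $P^h$.

Conversely, let $z\in P^h$.
We draw a placement in $K_s$ with mean $\bar z$.
If it puts gate $l$ on $(a,b)$, we choose an arc $(i,j)$ with $h(i)=a$ and $h(j)=b$ with probability $z_{l,(i,j)}/\bar z_{l,(a,b)}$.
The chosen arcs are disjoint since their images are, and the resulting placement has mean $z$.
Thus, $P_g(H)=\conv\bigcup_hP^h$, and~(F2) gives
\[
\xc(P_g(H))\leq12g\big(g|A|+2^{O(g)}s^3+1\big)\leq12g^2|A|+2^{O(g)}\sqrt n.
\]
The claim follows from $2^{O(g)}\sqrt n\leq n+2^{O(g)}$ and $n\leq|A|$.
\end{proof}

The exponential term is necessary.
Indeed, $P_g(K_{2g})$ projects onto the perfect matching polytope of $K_{2g}$, whose extension complexity is $2^{\Omega(g)}$~\cite{Rothvoss}.
Similarly, $P_g(K_n)$ projects onto the polytope of matchings with $g$ edges.
For this polytope, Theorem~\ref{thm:layer} improves the bound $2^{O(g)}n^2\log n$ of Ref.~\cite{KPT} to $13g^2n^2+2^{O(g)}$.

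\section{Conclusion}\label{sec:concl}

Our first result extends the convex hull description of Ref.~\cite{WEL} to any number of coupled choice sets.
For every pattern and every compatibility graph, the description has optimal size up to a constant factor.
As a consequence, for a fixed pattern the extension complexity itself can be approximated within a constant factor in polynomial time.
However, the proof yields a very small constant $c_F$, since each round in Lemma~\ref{lem:local} can enlarge the label set exponentially.
The true dependence on $F$ remains open.

Our second result concerns the complete token allocation model.
Here, the upper and lower bounds differ by a factor of order $\log|V|$, which is caused by the capacity constraints.
We do not know whether this factor is necessary.

The third result shows that the convex hull of a layer with a bounded number of gates has a description of linear size in the hardware graph.
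Whether these descriptions speed up branch-and-cut solvers is a question for future computational work.

\appendix
\section{Standard Facts}\label{app:facts}

\begin{enumerate}
\item[(F1)] Faces and affine images of a polytope $P$ have extension complexity at most $\xc(P)$.
\item[(F2)] Nonempty polytopes $P_1,\dots,P_s$ satisfy $\xc(\conv\bigcup_iP_i)\leq\sum_i(\xc(P_i)+1)$, see Refs.~\cite{Balas,KPT}.
\item[(F3)] Let $R$ be a nonempty polyhedron with $\xc(R)=r$.
Let $\ell_\pi$ be affine functions that are nonnegative on $R$, and let $\xi^\omega$ be points of $R$.
Then $\ell_\pi(\xi^\omega)=\sum_{j=0}^ra_j(\pi)b_j(\omega)$ with $a_j,b_j\geq0$~\cite{Yannakakis}.
Here, $b_0=1$, the other $b_j(\omega)$ are the slacks of a fixed preimage of $\xi^\omega$ in the formulation, and the $a_j(\pi)$ come from Farkas' lemma.
\item[(F4)] A graph is \emph{chordal} if it has no induced cycle of length at least four.
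A chordal graph has a tree decomposition whose bags are its maximal cliques.
Conversely, in any tree decomposition the pairs sharing a bag form a chordal graph, and each clique of this graph lies in a bag~\cite{Gavril}.
\end{enumerate}

\section{Large Fourier Coefficients}\label{app:chang}

Every function $a\colon\{-1,1\}^n\to\mathbb{R}$ has a unique expansion $a=\sum_I\hat a(I)\psi_I$ in the characters $\psi_I(\pi)=\prod_{i\in I}\pi_i$, $I\subseteq\{1,\dots,n\}$.
The coefficients are $\hat a(I)=\E[a\psi_I]$ for uniform $\pi$.
We use the following form of Chang's lemma~\cite{Chang} and include its standard proof.

\begin{lemma}\label{lem:chang}
Let $a\colon\{-1,1\}^n\to[0,1]$ have mean $\alpha>0$ and let $\varepsilon>0$.
If $I_1,\dots,I_t$ are linearly independent over $\mathbb{F}_2$ and $|\hat a(I_l)|\geq\varepsilon\alpha$ for all $l$, then $t\leq2\varepsilon^{-2}\ln(1/\alpha)$.
\end{lemma}
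\begin{proof}
Let $Y=\sum_l\operatorname{sign}(\hat a(I_l))\,\psi_{I_l}$.
By linear independence, $Y$ is a sum of $t$ independent uniform signs.
Under the probability density $a/\alpha$, its mean is at least $t\varepsilon$.
Jensen's inequality gives
\[
e^{t\varepsilon^2}\leq\E\big[(a/\alpha)e^{\varepsilon Y}\big]\leq\alpha^{-1}(\cosh\varepsilon)^t\leq\alpha^{-1}e^{t\varepsilon^2/2}.\qedhere
\]
\end{proof}

\end{document}
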